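# Rotation or Allocation? The Limits of Orthogonal Transform Coding for the KV Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention-Aware Transform Coding (AATC) stores the key-value (KV) cache in its principal axes and assigns bits by query-weighted reverse waterfilling. The best transform for this objective is known to be non-orthogonal in general. Within the white-noise model of AATC, we determine how much of the gap a better rotation can close in the worst case. For any given key and query spectra, we construct a rotation that is minimax optimal over the eigenbases at every bit budget, up to a factor depending only on the dimension. If both condition numbers are at most $\kappa$, the high-rate distortion of AATC exceeds the optimum by a worst-case factor, over all dimensions, asymptotic to $\kappa/(e\ln\kappa)$. For our rotation the factor is at most $\kappa^{2-\sqrt2}$, and no choice of rotation achieves a smaller exponent in all dimensions. We also bound all semialgebraic families of transforms. For geometric spectra and almost all eigenbases in dimension $d$, the best exponent attainable with $m$ parameters is $1-m/(d^2-d)$, up to $2/(d-1)$.

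## I. Introduction

A transform code makes two decisions: it selects a basis, and it divides a bit budget among the coordinates in that basis. For Gaussian sources under squared error, both are well understood. The eigenbasis of the source covariance is the right basis, and reverse waterfilling gives the allocation [9], [10]. At high rate, nothing is lost by requiring the transform to be orthogonal.

The KV cache of a large language model poses the same problem with two matrices in place of one. Keys have a second moment $\boldsymbol\Sigma$, while their errors are read by queries with a second moment $\mathbf M$. In general no orthonormal basis diagonalizes both.

Laus, Mayrink Verdun, Wang, Calmon and Krahmer [1] derive this weighted distortion from softmax attention. Their method, AATC, takes the eigenbasis of $\boldsymbol\Sigma$ and lets the queries influence only the allocation. OSCAR [3] instead starts from the eigenbasis of $\mathbf M$. The appendix of [1] argues that these two uses of the queries serve the same purpose, so that using both would count them twice. It mentions their combination as a possibility.

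We study this combination for every possible rotation. The optimal non-orthogonal transform [2] is our benchmark, and we call the high-rate distortion ratio to it the *price* of a transform.

Our contributions, all within the coding model of [1], are the following.

- We determine the worst case over eigenbases of the best rotation, for every pair of spectra and every budget, up to a dimension-dependent factor (Theorem 1). An explicit rotation attains it.
- For condition numbers at most $e^\alpha$ and $e^\beta$, we show that this rotation has log-price at most $\alpha+\beta-\sqrt{\alpha^2+\beta^2}$. In high dimension this is optimal up to $O(\sqrt{\alpha+\beta})$ (Theorem 2).
- We extend the lower bound to arbitrary semialgebraic families of transforms, for almost all eigenbases and spectra of at most geometric decay (Theorem 3). This covers rotations preceded by channel scaling, as well as Kronecker and block-diagonal transforms.
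- We show that the double-counting argument depends on the spectra. A better rotation can improve on AATC by a power of the dimension for power-law spectra. For geometric spectra with random eigenbases, it gains only $\kappa^{o(1)}$ (Section VI).

## II. Related Work

### A. KV Cache Compression

Many KV quantizers rotate the cache before rounding. The rotation may be oblivious [4], derived from the keys [1], or derived from the queries [3]; see [5] for a survey. More general data-adaptive transforms are used in WUSH-KV [6].

The closest work is NOVA-KV [2]. It derives the optimal key transform under a high-resolution model, observes that this transform is not orthogonal, and reports gains over orthogonal methods. We take that optimum as known. To our knowledge, earlier work does not determine the worst-case loss of the best rotation when the bits are also allocated optimally.

### B. Theoretical Analyses of Rotations

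Liberty, Padaki and Ingber [7] prove that the principal axes are the optimal rotation for product quantization in their model. Li [8] gives worst-case rate gaps, in terms of the condition number, for error-feedback weight quantization after a random rotation. Each of these problems involves one anisotropic matrix. In ours, the rotation is chosen with full knowledge of two.

### C. Signal Quantization and Matrix Analysis

For rotations, our log-price is the criterion of common principal components [11] and approximate joint diagonalization [12], applied to two matrices. Theorem 2 therefore also gives the worst-case value of that criterion to leading order.

Our proofs borrow three ideas. The rotation uses the subspace intersections behind Weyl's eigenvalue inequalities [13]. The explicit hard instance uses flags defined by orders of vanishing of polynomials, a standard device in Schubert calculus [14]. The sharp exponent relies on the joint mixability theorem of Wang and Wang [15].

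## III. Preliminaries

### A. Attention-Aware Transform Coding

We consider one layer and one head group, with $d\ge2$ channels. Let $\boldsymbol\Sigma=\mathbb E[kk^\top]$ and $\mathbf M=\mathbb E[qq^\top]$ be positive definite.

A *transform* is an invertible matrix $\mathbf F=[f_1,\dots,f_d]$, with synthesis matrix $\mathbf G=\mathbf F^{-\top}=[g_1,\dots,g_d]$. The cache stores quantized versions of $h_c=f_c^\top k$, and the decoder returns $\hat k=\sum_c\hat h_cg_c$. Channel $c$ has second moment $f_c^\top\boldsymbol\Sigma f_c$ and query weight $g_c^\top\mathbf Mg_c$.

**Assumption 1 (Coding model of [1]).** Up to a common factor, the distortion with $b_c$ bits in channel $c$ is $\sum_cp_c2^{-2b_c}$, where
$$p_c=p_c(\mathbf F)=(f_c^\top\boldsymbol\Sigma f_c)(g_c^\top\mathbf Mg_c).$$

We call $p=(p_1,\dots,p_d)$ the *profile* of $\mathbf F$. Reverse waterfilling with budget $\mathcal B$ attains
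$$D(p,\mathcal B)=\min\Big\{\sum_cp_c2^{-2b_c}:\ b_c\ge0,\ \sum_cb_c\le\mathcal B\Big\}.\tag{1}$$

A *rotation* is any orthogonal transform. Rescaling the columns of $\mathbf F$ does not change its profile. The AATC transform is an eigenbasis of $\boldsymbol\Sigma$ followed by such a rescaling [1], so we treat it as a rotation.

**Remark 1.** Every pair $(\boldsymbol\Sigma,\mathbf M)$ arises from an attention head: take white hidden states, $\mathbf W_K=\boldsymbol\Sigma^{1/2}$ and $\mathbf W_Q=\mathbf M^{1/2}$. All results also apply to values, with $\mathbf M=\mathbf W_O\mathbf W_O^\top$.

### B. The Price of a Transform

By the arithmetic-geometric mean inequality,
$$D(p,\mathcal B)\ge d\Big(\prod_cp_c\Big)^{1/d}2^{-2\mathcal B/d},$$
with equality once every channel receives bits. Hadamard's inequality gives $\prod_cp_c\ge\det(\boldsymbol\Sigma\mathbf M)$. Equality holds for the transform $\mathbf M^{1/2}\mathbf E$ of [2], where $\mathbf E$ is an eigenbasis of $\mathbf M^{1/2}\boldsymbol\Sigma\mathbf M^{1/2}$.

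**Definition 1 (Price).** The price of $\mathbf F$ is
$$\Pi(\mathbf F)=\left(\frac{\prod_cp_c(\mathbf F)}{\det(\boldsymbol\Sigma\mathbf M)}\right)^{1/d}\ge1.$$

At high rate, $\mathbf F$ needs $\frac12\log_2\Pi(\mathbf F)$ more bits per channel than the best transform.

We write $\lambda_1\ge\dots\ge\lambda_d$ and $\mu_1\ge\dots\ge\mu_d$ for the eigenvalues of $\boldsymbol\Sigma$ and $\mathbf M$, with orthonormal eigenvectors $e_i$ and $e'_j$. *Random eigenbases* are independent and Haar distributed, and "almost every" refers to this law.

## IV. The Price of Orthogonality

### A. The Two Eigenbases

We first record the baseline, an elementary consequence of Specht's inequality [16]. That inequality bounds the ratio of the arithmetic to the geometric mean of numbers in $[1,\kappa]$ by
$$S(\kappa)=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\ln\kappa}\sim\frac{\kappa}{e\ln\kappa}.$$

**Proposition 1.** Let both condition numbers be at most $\kappa>1$. Then an eigenbasis of either matrix has price at most $S(\kappa)$. There are instances, with $d\to\infty$, on which both prices tend to $S(\kappa)$.

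*Proof.* An eigenbasis of $\boldsymbol\Sigma$ has
$$\Pi=\left(\frac{\prod_ce_c^\top\mathbf Me_c}{\det\mathbf M}\right)^{1/d}\le\frac{\frac1d\sum_j\mu_j}{(\prod_j\mu_j)^{1/d}}\le S(\kappa),\tag{2}$$
and the other case is symmetric. If the two eigenbases differ by a normalized Hadamard matrix, the first inequality is an equality in both cases.

Let a fraction $\theta$ of each spectrum equal $\kappa$ and the rest equal $1$. The ratio of means is then $(1+\theta(\kappa-1))\kappa^{-\theta}$, whose maximum over $\theta\in[0,1]$ is $S(\kappa)$. An arbitrarily small perturbation makes the eigenvalues distinct. ∎

### B. The Best Rotation

Define the *Weyl profile* of the two spectra by
$$\omega_k=\min_{i+j=k+1}\lambda_i\mu_j,\qquad k=1,\dots,d.\tag{3}$$
It is nonincreasing in $k$.

**Theorem 1 (Minimax profile).** Let $c_d=(4d)^{-8d}$.

(a) For all $\boldsymbol\Sigma$ and $\mathbf M$, the rotation of Algorithm 1 satisfies $p_k\le\omega_k$ for every $k$.

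(b) There is a pair of eigenbases, depending only on $d$, with the following property. For all spectra, all rotations and all $k$, the $k$-th largest entry of the profile is at least $c_d\,\omega_k$.

Consequently, for all spectra and every budget $\mathcal B$,
$$c_d\,D(\omega,\mathcal B)\le\max_{\text{eigenbases}}\ \min_{\text{rotations }\mathbf U}D(p(\mathbf U),\mathcal B)\le D(\omega,\mathcal B).$$

The last statement uses only that (1) is symmetric, monotone and homogeneous in $p$. It therefore also holds for integer or capped bit widths.

*Proof sketch.* Part (a) is proved in Section V. For (b), identify vectors with polynomials. The eigenbases are chosen so that low key energy requires a high-order zero at $0$, and low query weight requires one at a nearby point $\varepsilon$. Zeros of orders $i$ and $j$ at these points resemble a single zero of order $i+j$. All vectors with $i+j\ge k$ therefore lie near one subspace of codimension $k$, and at most $d-k$ of them can be orthonormal. Appendix A gives the full proof.

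The next result is uniform in the dimension.

**Theorem 2 (Sharp exponent).** Let $\alpha,\beta>0$ and $s=\sqrt{\alpha^2+\beta^2}$.

(a) If $\lambda_1/\lambda_d\le e^\alpha$ and $\mu_1/\mu_d\le e^\beta$, the rotation of Algorithm 1 satisfies
$$\ln\Pi\le\alpha+\beta-s.$$

(b) For every $d\ge2$ there are spectra obeying these bounds such that, for random eigenbases, with probability at least $1-e^{-d^2}$ every rotation satisfies
$$\ln\Pi\ge\alpha+\beta-s-11\sqrt s-\frac{\alpha+\beta}{d}.$$

In particular, over all dimensions and all pairs with condition numbers at most $\kappa$, the worst-case price of the best rotation is $\kappa^{2-\sqrt2-o(1)}$ as $\kappa\to\infty$.

*Proof sketch.* For (a), the number of large entries of $\omega$ is at most the sum of the corresponding counts for $\lambda$ and $\mu$. We average this inequality over a suitable joint law of the two thresholds.

For (b), a channel benefits only by being nearly orthogonal to leading eigenvectors. A rotation has $d(d-1)/2$ parameters and cannot satisfy many more such conditions than that. We choose spectra for which all useful conditions are worth the same amount. Appendices B and C give the full proofs.

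### C. Other Families of Transforms

The counting argument extends beyond rotations, with no bound on the conditioning of the transform. We consider spectra satisfying, for some $r>0$,
$$\lambda_{i+1}\ge e^{-ri},\qquad\mu_{i+1}\ge e^{-ri},\qquad 0\le i<d.\tag{4}$$
The spectra are *geometric* if equality holds throughout. Their condition number is then $\kappa=e^{r(d-1)}$.

A family is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A family given by rational functions of $m$ real parameters is semialgebraic, with dimension at most $m$.

**Theorem 3 (Parameter count).**

(a) Let $\mathcal F$ be a semialgebraic family of transforms of dimension $m$. For almost every pair of eigenbases there is a finite $C$ such that
$$\sum_c\ln p_c(\mathbf F)\ge-r(m+2d)-C$$
for all $r>0$, all spectra satisfying (4), and all $\mathbf F\in\mathcal F$. For geometric spectra this gives
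$$\Pi(\mathbf F)\ge e^{-C/d}\,\kappa^{\,1-(m+2d)/(d^2-d)}.$$

(b) For each integer $0\le m\le d^2-d$, some semialgebraic family of dimension at most $m$ has the following property. For almost every pair of eigenbases it contains a transform with
$$\Pi\le C'\kappa^{\,1-m/(d^2-d)}$$
for all geometric spectra.

The constants may depend on the family and the eigenbases, but not on the spectra. The family is fixed in advance, while its member may be selected with full knowledge of $\boldsymbol\Sigma$ and $\mathbf M$. The proof is in Appendix D.

### D. Interpretation

Table I collects the worst cases.

**Table I.** Worst-case price over all dimensions, with both condition numbers at most $\kappa$. Every row uses the optimal query-aware allocation.

| Transform | Worst-case price |
|---|---|
| Key eigenbasis (AATC) | $S(\kappa)=\kappa^{1-o(1)}$ |
| Query eigenbasis, or the better of the two | $S(\kappa)$ |
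| Algorithm 1, or the best rotation | $\kappa^{2-\sqrt2-o(1)}$ |
| Best invertible transform [2] | $1$ |

*Choice of rotation.* Replacing the key eigenbasis by the query eigenbasis leaves the worst case unchanged. A rotation adapted to both matrices removes a fraction $\sqrt2-1\approx41\%$ of AATC's worst-case excess bits as $\kappa\to\infty$. Within the model, the remainder requires a non-orthogonal transform.

*Scaling before rotating.* This adds only $d$ parameters. On the spectra of Theorem 2(b), Theorem 3(a) still gives $\ln\Pi\ge\alpha+\beta-s-5s/d-C/d$.

*Structured transforms.* Kronecker products of two $\sqrt d\times\sqrt d$ factors have at most $2d$ parameters. On geometric spectra with almost any eigenbases, their exponent is at least $1-4/(d-1)$, compared with $1$ for the identity.

## V. The Weyl Rotation

The construction needs only $\boldsymbol\Sigma$ and $\mathbf M$, both available from calibration data. It builds the weakest channel first, since that channel must avoid the most eigenvectors.

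**Algorithm 1 (Weyl rotation).**

1. Compute the eigenpairs $(\lambda_i,e_i)$ and $(\mu_j,e'_j)$.
2. For $k=d,d-1,\dots,1$:
   - choose $i+j=k+1$ minimizing $\lambda_i\mu_j$;
   - choose a unit vector $u_k$ orthogonal to $e_1,\dots,e_{i-1}$, to $e'_1,\dots,e'_{j-1}$, and to $u_{k+1},\dots,u_d$.
3. Return $\mathbf U=[u_1,\dots,u_d]$ and allocate bits by (1).

*Proof of Theorem 1(a).* Step $k$ imposes $(i-1)+(j-1)+(d-k)=d-1$ homogeneous linear conditions, so $u_k$ exists. The vectors are orthonormal by construction. Moreover $u_k^\top\boldsymbol\Sigma u_k\le\lambda_i$ and $u_k^\top\mathbf Mu_k\le\mu_j$, so $p_k\le\omega_k$. ∎

The offline work consists of two eigendecompositions and $d$ null-vector computations. Inference proceeds as in AATC.

## VI. Examples

### A. Power-Law Spectra

Let $\lambda_k=\mu_k=k^{-\gamma}$ with $\gamma>1$. Since $\omega_k\le\lceil k/2\rceil^{-2\gamma}$, Algorithm 1 has price at most $4^\gamma$ for any eigenbases.

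If the eigenbases differ by a normalized Hadamard matrix, (2) shows that each has price at least
$$\frac{(d!)^{\gamma/d}}{d}\ge e^{-\gamma}d^{\gamma-1}.$$
For $\gamma=2$ and $d=1024$, AATC pays more than $138$ and Algorithm 1 pays at most $16$. At high rate, using the queries in the rotation as well as the allocation saves more than $1.5$ bits per channel.

### B. Geometric Spectra

For geometric spectra, (2) bounds the price of AATC by $\sqrt\kappa$. With random eigenbases, Lemma 3 in Appendix C shows that, with probability at least $1-e^{-d^2}$, every rotation has
$$\Pi\ge\sqrt\kappa\,e^{-16\sqrt{\ln\kappa}}.$$
Here AATC already has the best exponent among rotations, which agrees with the double-counting argument of [1]. Nevertheless, every rotation is far from the optimal transform.

### C. Moderate Condition Numbers

The lower bounds in Theorems 1 and 2 are informative only for very large condition numbers. The next example trades some of the exponent for a small constant.

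**Proposition 2.** For every even $d$ and every $\kappa>1$, there is a pair with condition numbers $\kappa$ for which every rotation has $\Pi\ge\frac5{18}\kappa^{2/5}$.

At $\kappa=10^4$, this is more than $1.7$ bits per channel. The proof is in Appendix E.

## VII. Limitations and Future Work

All results concern the allocation objective of [1], which assumes white quantization noise and decoding by the inverse transform. Error feedback, vector quantization and other decoders lie outside that model and may avoid the losses shown here. Positional encoding is not modeled.

Theorem 1 holds at every budget, but its constant is very small. Statements about the price describe the high-rate regime. Algorithm 1 has a minimax guarantee and need not be the best rotation for a particular head. We have not evaluated it on trained models.

It remains open whether the $\sqrt s$ term in Theorem 2 is necessary, and whether the best rotation for a given pair can be approximated efficiently.

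## Appendix

Let $\mathbf P_i$ and $\mathbf P'_j$ be the orthogonal projections onto $\operatorname{span}(e_1,\dots,e_i)$ and $\operatorname{span}(e'_1,\dots,e'_j)$, with $\mathbf P_0=\mathbf P'_0=0$. For a unit vector $u$ and $0<\eta<1$, define the *depths*
$$i_\eta(u)=\max\{i:\|\mathbf P_iu\|\le\eta\},\qquad j_\eta(u)=\max\{j:\|\mathbf P'_ju\|\le\eta\}.$$
Both lie in $\{0,\dots,d-1\}$. Since $\boldsymbol\Sigma\succeq\lambda_i\mathbf P_i$ and $\mathbf M\succeq\mu_j\mathbf P'_j$,
$$u^\top\boldsymbol\Sigma u\ge\eta^2\lambda_{i_\eta(u)+1},\qquad u^\top\mathbf Mu\ge\eta^2\mu_{j_\eta(u)+1}.\tag{5}$$
Throughout, $N=d(d-1)/2$.

### A. Proof of Theorem 1(b)

**Step 1: The eigenbases.** Give real polynomials the Euclidean norm of their coefficients. By Parseval's identity, this is their normalized $L^2$ norm on the unit circle. Identify $\mathbb R^d$ with the polynomials of degree less than $d$, and put
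$$\varepsilon=\frac1{4d^2},\qquad\eta=(4d)^{-2d}.$$

Let $V_i$ and $V'_j$ be the subspaces of polynomials divisible by $x^i$ and by $(x-\varepsilon)^j$, respectively. They have codimensions $i$ and $j$. Choose unit vectors $e_i\in V_{i-1}\cap V_i^\perp$ and $e'_j\in V'_{j-1}\cap(V'_j)^\perp$. These form two orthonormal bases, and
$$\|\mathbf P_iu\|=\operatorname{dist}(u,V_i),\qquad\|\mathbf P'_ju\|=\operatorname{dist}(u,V'_j).$$

**Step 2: Few channels are deep.** Fix $k\in\{1,\dots,d\}$ and an orthonormal basis $u_1,\dots,u_d$. Suppose that $d-k+1$ basis vectors satisfy $i_\eta(u_c)+j_\eta(u_c)\ge k$.

Their span meets the $k$-dimensional range of $\mathbf P_k$ nontrivially. Hence the sum of $\|\mathbf P_ku_c\|^2$ over these vectors is at least $1$. By Lemma 1 below, this sum is less than $d\cdot d^{-2}$, a contradiction.

**Step 3: Conclusion.** At least $k$ basis vectors therefore have depths $i,j$ with $i+j\le k-1$. For each of them, (5) gives
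$$p_c\ge\eta^4\lambda_{i+1}\mu_{j+1}\ge\eta^4\omega_{i+j+1}\ge c_d\,\omega_k.\qquad∎$$

**Lemma 1 (Nearby zeros add).** For the bases above, let $u$ be a unit vector with $i_\eta(u)+j_\eta(u)\ge k$, where $1\le k\le d$. Then $\|\mathbf P_ku\|<1/d$.

*Proof.* Choose $0\le i\le i_\eta(u)$ and $0\le j\le j_\eta(u)$ with $i+j=k$. There are $v\in V_i$ and $v'\in V'_j$ within distance $\eta$ of $u$. Expand
$$1=\varepsilon^{-(k-1)}\sum_{l=0}^{k-1}\binom{k-1}{l}x^l(\varepsilon-x)^{k-1-l}=A(x)+A'(x),$$
where $A$ collects the terms with $l\ge i$. Then $x^i$ divides $A$. Each remaining term has $k-1-l\ge j$, so $(x-\varepsilon)^j$ divides $A'$. On the unit circle,
$$\|A\|_\infty+\|A'\|_\infty\le\Big(\frac{2+\varepsilon}{\varepsilon}\Big)^{k-1}\le(12d^2)^{d-1}.$$

The polynomial $h=A'v+Av'$ is divisible by $x^i(x-\varepsilon)^j$. Since $u-h=A'(u-v)+A(u-v')$,
$$\|u-h\|\le(12d^2)^{d-1}\eta\le\frac1{12d^2}.$$

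Now $\tilde h=h\cdot\big(x/(x-\varepsilon)\big)^j$ is a polynomial divisible by $x^k$. For $|x|=1$,
$$\big|(1-\varepsilon/x)^{-j}-1\big|\le(1-\varepsilon)^{-j}-1\le\frac{j\varepsilon}{1-j\varepsilon}\le\frac1{4d-1}.$$
The first $k$ coefficients of $\tilde h$ vanish, and $\|h\|\le2$. Therefore
$$\|\mathbf P_ku\|\le\|u-\tilde h\|\le\frac1{12d^2}+\frac2{4d-1}<\frac1d.\qquad∎$$

### B. Proof of Theorem 2(a)

We use the following published result.

**Joint mixability (Wang and Wang [15]).** Consider finitely many probability laws with nonincreasing densities on supports $[0,l_i]$ and with means $m_i$. If
$$\max_il_i\le\sum_im_i\le\sum_il_i-\max_il_i,$$
then there are random variables with these laws whose sum is almost surely constant.

**Step 1: Counting functions.** The price is invariant under scaling of either matrix, so assume $\lambda_1=\mu_1=1$. For $x\ge0$, let $\phi(x)$, $\psi(x)$ and $\chi(x)$ count the entries of $\lambda$, $\mu$ and $\omega$, respectively, that strictly exceed $e^{-x}$. These functions are nondecreasing and vanish at $0$.

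They satisfy
$$\chi(x+y)\le\phi(x)+\psi(y).\tag{6}$$
This is trivial if $k=\phi(x)+\psi(y)\ge d$. Otherwise, $\omega_{k+1}\le\lambda_{\phi(x)+1}\mu_{\psi(y)+1}\le e^{-x-y}$.

Integrating entry by entry and using the condition number bounds gives
$$\int_0^\alpha\phi=d\alpha+\ln\det\boldsymbol\Sigma,\qquad\int_0^\beta\psi=d\beta+\ln\det\mathbf M,\qquad\int_0^s\chi\ge ds+\sum_k\ln\omega_k.\tag{7}$$

**Step 2: A joint law for the thresholds.** Fix $0<\delta<\alpha+\beta-s$. This implies $\delta<\min(\alpha,\beta)$ and $2\delta<s$. Let $X$ have density
$$\frac1s\mathbf 1_{[0,\alpha]}+\frac{1-\alpha/s}{\delta}\mathbf 1_{[0,\delta]}.$$
Define $Y$ in the same way with $\beta$, and let $W$ be uniform on $[0,s]$. All three densities are nonincreasing.

Because $\alpha^2+\beta^2=s^2$, the three means add up to
$$\bar m=s+\frac\delta2\Big(2-\frac{\alpha+\beta}s\Big)\in[s,\alpha+\beta].$$
The longest support has length $s$, so the mixability condition holds. We may thus assume $X+Y+W=\bar m$. Then $Z=s-W$ is uniform on $[0,s]$ and $Z\le X+Y$.

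**Step 3: Averaging.** Monotonicity and (6) give
$$\chi\big((Z-2\delta)_+\big)\le\phi\big((X-\delta)_+\big)+\psi\big((Y-\delta)_+\big).$$
The mass that $X$ and $Y$ place on $[0,\delta]$ contributes nothing to the right side. Taking expectations and multiplying by $s$ yields
$$\int_0^{s-2\delta}\chi\le\int_0^\alpha\phi+\int_0^\beta\psi.$$
Let $\delta\to0$ and insert (7). We obtain
$$\sum_k\ln\omega_k-\ln\det(\boldsymbol\Sigma\mathbf M)\le d(\alpha+\beta-s).$$
Theorem 1(a) completes the proof. ∎

### C. Proof of Theorem 2(b)

Put $r=s/d$ and choose
$$\lambda_{i+1}=e^{-\min(ri,\alpha)},\qquad\mu_{i+1}=e^{-\min(ri,\beta)},\qquad0\le i<d.$$
These spectra satisfy the condition number bounds and (4). Comparing a left Riemann sum with its integral gives
$$-\frac1d\ln\det\boldsymbol\Sigma\ge\int_0^1\min(st,\alpha)\,dt-\frac\alpha d=\alpha-\frac{\alpha^2}{2s}-\frac\alpha d.$$
Adding the same bound for $\mathbf M$,
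$$-\frac1d\ln\det(\boldsymbol\Sigma\mathbf M)\ge\alpha+\beta-\frac s2-\frac{\alpha+\beta}d.$$
By Lemma 3 below, with the stated probability every rotation has $\frac1d\sum_c\ln p_c\ge-s/2-11\sqrt s$. The sum of these two bounds is the claim. ∎

We now prove the required estimates. The *total depth* of a pair $(\mathbf U,\mathbf U')$ of orthogonal matrices is $\sum_c\big(i_\eta(u_c)+j_\eta(u'_c)\big)$. An $\eta$-net for a set of such pairs consists of orthogonal pairs and approximates both components within $\eta$ in operator norm.

**Lemma 2 (Depth bound).** Let $\mathcal G$ be a fixed set of pairs with an $\eta$-net of size $\mathcal N$. For random eigenbases, the probability that some pair in $\mathcal G$ has total depth at least $K$ is at most $\mathcal N\,d^{2d}e^{4d^2}\eta^K$.

*Proof.* Let $\mathbf V=[v_1,\dots,v_d]$ be Haar distributed, and let $\mathbf J_i$ project onto the first $i$ coordinates. We first show that, for fixed $i_1,\dots,i_d$,
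$$\Pr\big[\|\mathbf J_{i_c}v_c\|\le2\eta\text{ for all }c\big]\le e^{2d^2}\eta^{\sum_ci_c}.\tag{8}$$

By permuting columns, assume $i_1\ge\dots\ge i_d$. Realize $\mathbf V$ through the QR decomposition $[z_1,\dots,z_d]=\mathbf V\mathbf R$ of a standard Gaussian matrix. Then $\mathbf R$ is independent of $\mathbf V$ and has independent entries. Those above the diagonal are standard normal, and $R_{cc}^2\sim\chi^2_{d-c+1}$.

The variable $T=\sum_c\|\mathbf J_{i_c}z_c\|^2$ is chi-squared with $\sum_ci_c$ degrees of freedom. On the event in (8), the ordering of the $i_c$ gives
$$\mathbb E[T\mid\mathbf V]=\sum_c\sum_{l\le c}\mathbb E[R_{lc}^2]\,\|\mathbf J_{i_c}v_l\|^2\le4\eta^2d^2.$$
By Jensen's inequality, $\mathbb E[e^{-T/(2\eta^2)}\mid\mathbf V]\ge e^{-2d^2}$ on that event. On the other hand,
$$\mathbb E\,e^{-T/(2\eta^2)}=(1+\eta^{-2})^{-\sum_ci_c/2}\le\eta^{\sum_ci_c}.$$
This proves (8).

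If a pair in $\mathcal G$ has depths $(i_c,j_c)$, its net point satisfies the corresponding projection bounds with $2\eta$ in place of $\eta$. For a fixed net point and fixed depths, (8) applies independently to the two eigenbases. A union bound over the net and the at most $d^{2d}$ lists of depths finishes the proof. ∎

**Lemma 3 (Rotations with random eigenbases).** Fix spectra satisfying (4). With probability at least $1-e^{-d^2}$, every rotation satisfies
$$\frac1d\sum_c\ln p_c\ge-\frac{r(d-1)}2-11\sqrt{rd}.$$

*Proof.* Every orthogonal matrix of determinant $1$ is the exponential of a skew-symmetric matrix of norm at most $\pi$. Such matrices form a ball in a space of dimension $N$, and the exponential is $1$-Lipschitz on that space. The volume bound for nets therefore gives an $\eta$-net of the orthogonal group of size at most $2(1+2\pi/\eta)^N\le2(8/\eta)^N$.

Apply Lemma 2 to the pairs $(\mathbf U,\mathbf U)$, with $\eta=e^{-t}$ and $K=N+7d^2/t$. For $d\ge2$,
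$$2\cdot8^Nd^{2d}e^{4d^2}\le e^{6d^2}.$$
Hence, except with probability $e^{-d^2}$, every rotation has total depth less than $K$. By (4) and (5),
$$\frac1d\sum_c\ln p_c\ge-4t-\frac{rK}d=-\frac{r(d-1)}2-4t-\frac{7rd}t.$$
Take $t=\sqrt{7rd}/2$ and use $4\sqrt7<11$. ∎

### D. Proof of Theorem 3

We use three standard facts about semialgebraic sets.

- A semialgebraic family of nonempty sets admits a semialgebraic selection [17].
- Semialgebraic maps do not increase dimension [17].
- A bounded semialgebraic set of dimension $n$ has $\eta$-nets of size $O(\eta^{-n})$ as $\eta\to0$ [18].

**Step 1: Reduction to pairs of orthonormal bases.** For $\mathbf F\in\mathcal F$ and positive diagonal matrices $\mathbf D,\mathbf D'$, select semialgebraically an orthonormal eigenbasis $\mathbf U$ of $\mathbf F\mathbf D\mathbf F^\top$ and an orthonormal eigenbasis $\mathbf U'$ of $\mathbf G\mathbf D'\mathbf G^\top$. The resulting pairs form a bounded semialgebraic set $\mathcal G$ of dimension at most $m+2d$. This set does not depend on $\boldsymbol\Sigma$ or $\mathbf M$.

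Given $\boldsymbol\Sigma$ and $\mathbf F$, take $D_{cc}=1/(f_c^\top\boldsymbol\Sigma f_c)$. If $n_c$ are the eigenvalues of $\mathbf F\mathbf D\mathbf F^\top$, then
$$\sum_cn_c\,u_c^\top\boldsymbol\Sigma u_c=\operatorname{tr}(\mathbf F\mathbf D\mathbf F^\top\boldsymbol\Sigma)=d.$$
The arithmetic-geometric mean inequality gives
$$\prod_cu_c^\top\boldsymbol\Sigma u_c\le\frac1{\prod_cn_c}=\frac{\prod_cf_c^\top\boldsymbol\Sigma f_c}{(\det\mathbf F)^2}.$$
Repeat this for $\mathbf G$ and $\mathbf M$. Since $\det\mathbf F\det\mathbf G=1$, some pair in $\mathcal G$ satisfies
$$\prod_cp_c(\mathbf F)\ge\prod_c(u_c^\top\boldsymbol\Sigma u_c)({u'_c}^{\!\top}\mathbf Mu'_c).\tag{9}$$

**Step 2: Proof of (a).** By Lemma 2, the probability that some pair in $\mathcal G$ has total depth at least $m+2d+1$ is $O(\eta)$. For almost every pair of eigenbases, there is therefore an $\eta>0$ for which all total depths are at most $m+2d$.

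Depths do not depend on the spectra. Combining (4), (5) and (9) proves the first bound with $C=4d\ln(1/\eta)$. For geometric spectra, $\ln\det(\boldsymbol\Sigma\mathbf M)=-r(d^2-d)$, which gives the second.

**Step 3: Proof of (b).** First let $m\le N$. Choose integers $0\le j_c\le c-1$ with sum $m$. Let $\mathbf R$ have unit diagonal, free entries in the first $j_c$ rows of column $c$, and zeros elsewhere. Use the family $\mathbf G=\mathbf R$.

The condition $\mathbf P'_{j_c}g_c=0$ is a square linear system in the free entries of column $c$. Its matrix is a leading block of a Haar orthogonal matrix, so it is almost surely nonsingular. The solution does not depend on $r$. It gives $p_c\le C'\lambda_1\mu_{j_c+1}$, and hence $\prod_cp_c\le(C')^de^{-rm}$.

For $m>N$, choose $\sum_cj_c=m-N$ and use $\mathbf G=\mathbf U\mathbf R$ with $\mathbf U$ orthogonal. This family has dimension at most $m$. Take $\mathbf U=[e_1,\dots,e_d]$ and solve for $\mathbf R$ as before.

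Since $\mathbf F=\mathbf U\mathbf R^{-\top}$ and $\mathbf R^{-\top}$ is lower triangular, $f_c\in\operatorname{span}(e_c,\dots,e_d)$. Thus $p_c\le C'\lambda_c\mu_{j_c+1}$, and again $\prod_cp_c\le(C')^de^{-rm}$. Dividing by $\det(\boldsymbol\Sigma\mathbf M)$ proves the claim. ∎

### E. Proof of Proposition 2

Using blocks of size $d/2$, let
$$\mathbf Z=\begin{pmatrix}\mathbf I&0\\0&-\mathbf I\end{pmatrix},\qquad\mathbf X=\begin{pmatrix}0&\mathbf I\\\mathbf I&0\end{pmatrix}.$$
Every combination $a\mathbf Z+b\mathbf X$ with $a^2+b^2=1$ has square $\mathbf I$ and trace $0$. Put $a=2/3$, $b=\sqrt5/3$ and $t=(\kappa-1)/(\kappa+1)$. Define
$$\boldsymbol\Sigma=\frac{\mathbf I+t(a\mathbf Z+b\mathbf X)}{\sqrt{1-t^2}},\qquad\mathbf M=\frac{\mathbf I+t(a\mathbf Z-b\mathbf X)}{\sqrt{1-t^2}}.$$
Both have condition number $\kappa$ and determinant $1$.

For a unit vector $u$, the numbers $z=u^\top\mathbf Zu$ and $x=u^\top\mathbf Xu$ satisfy $x^2+z^2\le1$. With $w=(tz+a)/\sqrt{1-t^2}$,
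$$(u^\top\boldsymbol\Sigma u)(u^\top\mathbf Mu)\ge\frac{(1+taz)^2-t^2b^2(1-z^2)}{1-t^2}=b^2+w^2\ge\tfrac12(b+|w|)^2.$$

We have $|w|\le w_0$, where
$$w_0=\frac{t+a}{\sqrt{1-t^2}}=\frac{5\kappa-1}{6\sqrt\kappa}.$$
Concavity of the logarithm gives
$$\ln(b+|w|)\ge\ln b+\frac{|w|}{w_0}\ln\Big(1+\frac{w_0}b\Big).$$

Over an orthonormal basis, $z$ has average $0$. Hence $|w|/w_0$ has average at least $a/(t+a)\ge2/5$. Finally, $1+w_0/b\ge\sqrt\kappa$, so
$$\Pi\ge\frac{b^2}2\Big(1+\frac{w_0}b\Big)^{4/5}\ge\frac5{18}\kappa^{2/5}.\qquad∎$$

## References

[1] H. Laus, C. Mayrink Verdun, H. Wang, F. du Pin Calmon, and F. Krahmer, "KV cache compression through the lens of transform coding," arXiv:2608.14191, 2026.

[2] S. Fernández-Menduiña, A. Ziashahabi, E. Pavez, A. Ortega, and S. Avestimehr, "Spend bits where queries look: KV cache vector quantization with attention-preserving transforms," arXiv:2608.04074, 2026.

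[3] Zhou et al., OSCAR, 2026, as described in [1] and [5].

[4] S. Ashkboos et al., "QuaRot: Outlier-free 4-bit inference in rotated LLMs," *NeurIPS*, 2024.

[5] E. Jokar, "Transforms for LLM quantization: The great inversion and format co-design," arXiv:2608.25188, 2026.

[6] J. Chen, V. Egiazarian, E. Kurtić, T. Hoefler, and D. Alistarh, "WUSH-KV: KV cache quantization with data-adaptive transforms," arXiv:2609.38121, 2026.

[7] E. Liberty, A. Padaki, and A. Ingber, "Provably near-optimal PQ in the extended Zador model," arXiv:2611.31579, 2026.

[8] R. Li, "How much does random rotation help GPTQ? Sharp worst-case rate gaps in the high-rate regime," arXiv:2611.01669, 2026.

[9] J. Huang and P. Schultheiss, "Block quantization of correlated Gaussian random variables," *IEEE Trans. Commun. Syst.*, vol. 11, 1963.

[10] V. K. Goyal, J. Zhuang, and M. Vetterli, "Transform coding with backward adaptive updates," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

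[11] B. N. Flury, "Common principal components in $k$ groups," *J. Amer. Statist. Assoc.*, vol. 79, 1984.

[12] D. T. Pham, "Joint approximate diagonalization of positive definite Hermitian matrices," *SIAM J. Matrix Anal. Appl.*, vol. 22, 2001.

[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[14] D. Eisenbud and J. Harris, "Divisors on general curves and cuspidal rational curves," *Invent. Math.*, vol. 74, 1983.

[15] B. Wang and R. Wang, "Joint mixability," *Math. Oper. Res.*, vol. 41, no. 3, 2016.

[16] W. Specht, "Zur Theorie der elementaren Mittel," *Math. Z.*, vol. 74, 1960.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[18] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
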